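# The Contraction Law of Invariant Learning: Sharp Information Bounds for Data Augmentation over Every Compact Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmentation is expected to help in two ways: it erases information about the pose of an example, and it multiplies the number of training points. We determine the worst-case size of both effects, up to universal constants, for every compact group. Let $p$ be the least dimension of a nontrivial projective representation of the group, let $q$ be the least index of a proper open subgroup, and set $\kappa=\min\{p,\log q\}$.

Our main result is a multiplicative data processing inequality. The KL-divergence of the augmented data from invariance is at most $C/\kappa$ times the *product* of two divergences: that of the original data from invariance, and that of the augmentation law from Haar measure. The factor $1/\kappa$ is optimal for every group and at every augmentation strength.

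We deduce that $m$ examples augmented by $n$ shared random transformations estimate the orbit-averaged loss with an effective sample size of order
$$m+n+\min\{mn,\ \sqrt{mnp},\ \min(m,n)\log q\}.$$
For $m=n$, this is of order $n$ for planar or spatial rotations, $n\min\{n,\log d\}$ for even permutations of $d$ objects, and $n\min\{n,\sqrt d\}$ for rotations of $\mathbb R^d$.

## 1 Introduction

The label of an example often does not depend on its pose. A molecule keeps its energy when it is rotated, and a set keeps its class when its elements are reordered. Data augmentation passes this knowledge to a learner without changing the architecture, by training on randomly transformed copies of the data.

Bouyahia, LeBlanc and Marchand [1] recently analyzed this procedure for arbitrary learning algorithms. They split the generalization gap into a distribution shift, an information term for the orbit-averaged loss, and the cost of sampling only $n$ transformations. They then looked for one geometric parameter of the augmentation that governs these quantities, and proposed its diameter.

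Two questions at the center of this program remain. The first is *how much information augmentation removes*. It is shown in [1] that orbit averaging does not increase information, and the effect is attributed to a strong data processing inequality, but no contraction coefficient is obtained. The second is *how many independent samples an augmented dataset is worth*. As noted in [1], the augmented points are dependent, so the sub-Gaussian estimate behind the classical information bounds is no longer available. We answer both questions for every compact group.

**Contributions.** We introduce the contraction dimension $\kappa$ of a compact group (Definition 4.1). Write $\mathsf K(P)$ for the KL-divergence of a distribution $P$ from its symmetrization. Theorem 5.1 states that every augmentation law $\mu$ and every data distribution $P$ satisfy
$$\mathsf K(\mu\circ P)\le \frac{C}{\kappa}\,\mathsf K(\mu)\,\mathsf K(P),$$
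with a matching lower bound for each group. No smoothness, symmetry or bounded-density assumption is made. Corollary 5.1 gives the resulting contraction of mutual information.

Theorem 6.1 determines the optimal sub-Gaussian constant of the augmented empirical risk around the orbit-averaged risk, for every group and all $m,n$. In high dimension, it also exhibits learners that overfit once their information exceeds the effective sample size by a logarithmic factor. Corollary 6.1 carries the gain $1/\kappa$ over to non-invariant data and non-uniform augmentations.

## 2 Related work

**Theory of data augmentation.** Chen, Dobriban and Lee [2] and Lyle et al. [3] explain the benefit of averaging over a group through variance reduction and PAC-Bayes bounds. Tahmasebi, Weber and Jegelka [4] study a shared random set of transformations and obtain tight rates for projection estimators. Tahmasebi and Weber [5] give optimization guarantees for the same design. These two analyses use the spectrum of the averaging operator. For arbitrary learners one needs large deviations, and our results show that these depend on the group in a different way. General exponential inequalities for degenerate U-statistics are given in [6], in terms of norms of the kernel.

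**Mixing and contraction on groups.** The inequality of Gowers [7] and Babai, Nikolov and Pyber [8] reads $\chi^2(\mu*\nu)\le\chi^2(\mu)\chi^2(\nu)/D$. Here divergences are taken from Haar measure, and $D$ is the least dimension of a nontrivial representation. Theorem 5.1 is its counterpart for KL-divergence, where $D$ is not the right parameter. For example, $D=d-1$ but $\kappa=\log d$ for large alternating groups $A_d$, and $D=d^2-1$ but $\kappa=d$ for $PU(d)$.

The closest work is that of Ellis, Kindler, Lifshitz and Minzer [9], who treat uniform laws on subsets of connected Lie groups; see also Klartag and Regev [10] for the sphere. The spectral bound and the equidistribution theorem in [9, Theorems 2.1 and 2.3] both follow from Theorem 5.1. Their three-set mixing theorem does not. Our treatment of the classical groups follows their strategy of coupling Haar measure to a Gaussian matrix. Lemma A.4 plays the role of their level-$d$ inequality, and we give a short proof of it by polar decomposition.

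On connected abelian groups, Gavalakis et al. [11] obtain a contraction factor in $[3/4,1)$ for every noise law of finite entropy. Our theorem concerns the complementary question of when the factor is small.

**Information-theoretic tools.** We use the framework of Xu and Raginsky [12], and refer to [13] for strong data processing. The conditioning in Lemma A.7 is a form of correlation rounding [14]. The Gaussian construction in Lemma A.6 is inspired by Raz's protocol for the vector-in-subspace problem [15].

## 3 Preliminaries

### 3.1 Notation

Logarithms are natural. We write $D_{\mathrm{KL}}$, $\mathrm{TV}$ and $I$ for KL-divergence, total variation distance and mutual information. Pinsker's inequality reads $\mathrm{TV}\le\sqrt{D_{\mathrm{KL}}/2}$, and we use the convention $0\cdot\infty=0$.

The letters $c,C$ denote positive universal constants whose values may change between occurrences. They never depend on the group. We write $x\asymp y$ if $cy\le x\le Cy$.

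### 3.2 Information-theoretic generalization bounds

A centered random variable $Y$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{tY}\le e^{t^2\sigma^2/2}$ for all real $t$.

**Lemma 3.1 ([12]).** *If $\phi(w,X)$ is centered and $\sigma$-sub-Gaussian for every $w$, then every $W$ jointly distributed with $X$ satisfies*
$$|\mathbb E\phi(W,X)|\le\sqrt{2\sigma^2I(X;W)}.$$

For averages of $N$ independent losses in $[0,1]$, the best general constant is $\sigma^2\asymp1/N$. We therefore regard $1/\sigma^2$ as an effective sample size.

## 4 Problem setup

### 4.1 Invariance

Let $\mathcal G$ be a nontrivial compact metrizable group, possibly finite, with Haar probability measure $\lambda$. It acts continuously on a Polish space $\mathcal Z$ of examples. We write $\lambda_A$ for $\lambda$ conditioned on a set $A$.

For independent $G\sim\mu$ and $Z\sim P$, let $\mu\circ P$ be the law of $GZ$. The symmetrization of $P$ is $\bar P=\lambda\circ P$, and $P$ is invariant when $P=\bar P$. Define
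$$\mathsf K(P)=D_{\mathrm{KL}}(P\Vert\bar P).$$
When $\mathcal G$ acts on itself by left multiplication, $\mu\circ\nu$ is the convolution $\mu*\nu$ and $\mathsf K(\mu)=D_{\mathrm{KL}}(\mu\Vert\lambda)$. The ordinary data processing inequality gives
$$\mathsf K(\mu*\nu)\le\min\{\mathsf K(\mu),\mathsf K(\nu)\}.\tag{1}$$

Let $O$ be the orbit of $Z$. Under every invariant law, $Z$ is uniform on $O$ given $O$. The chain rule therefore gives $\mathsf K(P)\le D_{\mathrm{KL}}(P\Vert Q)$ for all invariant $Q$. If $Z$ has an invariant law, it also gives
$$I(Z;W\mid O)=\mathbb E\,\mathsf K(P_{Z|W}).\tag{2}$$
This is the information that $W$ holds about the pose of $Z$.

### 4.2 Generalization gap for data augmentation

We use the model of [1], with a loss $\ell(w,z)\in[0,1]$. The learner receives independent samples $S=(Z_i)_{i\le m}\sim\mathcal D^m$ and $E=(G_j)_{j\le n}\sim\mathcal D_{\mathcal G}^n$, and outputs $W\sim P_{W|S,E}$. Let $L_{\mathcal D}(w)=\mathbb E_{Z\sim\mathcal D}\ell(w,Z)$ and
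$$L_{E\circ S}(w)=\frac1{mn}\sum_{i,j}\ell(w,G_jZ_i),\qquad L_{\lambda\circ S}(w)=\frac1m\sum_i\int\ell(w,gZ_i)\,d\lambda(g).$$
The expected generalization gap and the error of sampled augmentation are
$$\mathrm{gen}=\mathbb E[L_{\mathcal D}(W)-L_{E\circ S}(W)],\qquad \Gamma(w)=L_{\lambda\circ S}(w)-L_{E\circ S}(w).$$

### 4.3 The contraction dimension

**Definition 4.1.** Let $p$ be the least $d$ for which there is a nontrivial continuous homomorphism $\mathcal G\to PU(d)$. Let $q$ be the least index of a proper open subgroup, with $q=\infty$ if there is none. The *contraction dimension* of $\mathcal G$ is
$$\kappa=\min\{p,\log q\}.$$

The Peter–Weyl theorem gives $2\le p<\infty$, so $\log2\le\kappa<\infty$. Informally, $\kappa$ is the number of nats needed to locate a point, at constant resolution, in the smallest projective space or finite set that $\mathcal G$ moves.

## 5 Information contraction under data augmentation

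### 5.1 A multiplicative data processing inequality

Our main theorem replaces the minimum in (1) by a product.

**Theorem 5.1.** *Let $\mathcal G$ be any nontrivial compact metrizable group.*

*(i) For every action of $\mathcal G$, every law $\mu$ on $\mathcal G$ and every law $P$ on $\mathcal Z$,*
$$\mathsf K(\mu\circ P)\le\frac C\kappa\,\mathsf K(\mu)\,\mathsf K(P).$$

*(ii) For every $t>0$ there are laws $\mu,\nu$ on $\mathcal G$ with $\mathsf K(\mu)\le t$ and $0<\mathsf K(\nu)<\infty$ such that*
$$\mathsf K(\mu*\nu)\ge c\min\{1,t/\kappa\}\,\mathsf K(\nu).$$

The proof is given in Appendix B.1.

**Remark 1 (The contraction law).** Among augmentations within $t$ nats of Haar measure, the worst contraction coefficient is of order $\min\{1,t/\kappa\}$. In particular, sampling uniformly from *any* set of transformations of measure $e^{-\delta\kappa}$ removes all but a $C\delta$ fraction of the asymmetry of *any* data distribution.

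**Remark 2 (Spectrum and diameter).** Apply part (i) to $(1+sh)\lambda$, with $h$ bounded and centered, and let $s\to0$. This bounds the norm of convolution by $\mu$ on the centered functions in $L^2(\lambda)$. Hence every unitary representation $\rho$ without nonzero invariant vectors satisfies
$$\Big\Vert\int\rho\,d\mu\Big\Vert_{\mathrm{op}}^2\le C\,\mathsf K(\mu)/\kappa.\tag{3}$$
An augmentation that moves some unit vector by at most $1/2$ on average must therefore have $\mathsf K(\mu)\ge c\kappa$. A large diameter alone guarantees nothing, since a deterministic transformation can move every point far and still preserve $\mathsf K(P)$.

### 5.2 Contraction of mutual information

**Corollary 5.1.** *Let $Z$ have an invariant law. Let $G_1,\dots,G_n\sim\mu$ be independent of each other and of $Z$, and put $\eta=C\mathsf K(\mu)/\kappa$.*

*(i) If $W$ is a randomized function of the view $G_1Z$, then*
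$$I(Z;W\mid O)\le\eta\,I(G_1Z;W\mid O).$$

*(ii) If $U$ is any attribute of the example, with $(U,Z)$ independent of $(G_j)_{j\le n}$, then*
$$I(U;G_1Z,\dots,G_nZ\mid O)\le n\eta\,I(U;Z\mid O).$$

The proof is given in Appendix B.2. Part (i) supplies the coefficient for the channel $Z\to GZ\to W$ discussed in [1]. Conditioning on the orbit is necessary, because augmentation leaves the orbit unchanged.

## 6 Generalization bounds via the contraction dimension

### 6.1 The effective size of an augmented dataset

Define
$$N=m+n+\min\{mn,\ \sqrt{mnp},\ \min(m,n)\log q\}.$$

**Theorem 6.1.** *Suppose that $\mathcal D$ is invariant and $\mathcal D_{\mathcal G}=\lambda$.*

*(i) For every $w$ and $\varepsilon>0$, we have $\Pr(|\Gamma(w)|\ge\varepsilon)\le2e^{-cN\varepsilon^2}$. Consequently, every learner satisfies*
$$|\mathbb E\,\Gamma(W)|\le C\sqrt{I(S,E;W)/N}.$$

*(ii) For every $\mathcal G,m,n$, there are a loss on $\mathcal Z=\mathcal G$ and a hypothesis $w$ with*
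$$\Pr(\Gamma(w)\ge1/16)\ge e^{-CN}.$$

*(iii) If $\log(4mn)\le c\kappa$, there are a loss on $\mathcal Z=\mathcal G$ and a learner with*
$$I(S,E;W)\le CN\log(4mn)\qquad\text{and}\qquad\mathrm{gen}=\mathbb E\,\Gamma(W)\ge1/4.$$

The proof is given in Appendix B.3.

**Remark.** By (i) and (ii), the best sub-Gaussian constant valid for all actions and losses satisfies $\sigma^2\asymp1/N$. If a new transformation were drawn for each pair $(i,j)$, Hoeffding's inequality would give $mn$ in place of $N$. The ratio $mn/N$ is thus the worst-case price of sharing transformations.

### 6.2 Non-invariant data and non-uniform augmentation

**Corollary 6.1.** *Let $\mathcal D$ and $\mathcal D_{\mathcal G}$ be arbitrary. Let $O_S$ be the list of orbits of the training examples, and put $I=I(S,E;W)$. Then*
$$|\mathrm{gen}|\le\underbrace{\sqrt{\frac{\mathsf K(\mathcal D)}2}}_{\text{Distribution shift}}+\underbrace{\sqrt{\frac{I(O_S;W)}{2m}}}_{\text{Orbit information}}+\underbrace{\sqrt{\frac I{2mn}}+\sqrt{\frac C\kappa\Big(\mathsf K(\mathcal D)+\frac Im\Big)\Big(\mathsf K(\mathcal D_{\mathcal G})+\frac In\Big)}}_{\text{Pose information}}.$$

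The proof is given in Appendix B.4. The first term disappears if the risk is measured under $\bar{\mathcal D}$. For invariant data and Haar augmentation, the pose term is $O(\sqrt{I/(mn)})$ whenever $I\le\kappa$. This is the rate for $mn$ independent samples.

### 6.3 Applications

The standard values of $p$ and $q$ give the following table.

| Group | $\kappa$ | Order of $N$ |
|---|---|---|
| Cyclic shifts, tori, sign flips, $S_d$, $SO(3)$ | $\le2$ | $m+n$ |
| $A_d$, $d\ge9$ | $\log d$ | $m+n+\min\{mn,\min(m,n)\log d\}$ |
| $SU(d)$, and $SO(d)$ for $d\ge7$ | $d$ | $m+n+\min\{mn,\sqrt{mnd}\}$ |

For the usual symmetries of images and molecules, examples and shared transformations only add in the worst case. For high-dimensional rotations, they multiply as long as $mn\le d$.

## 7 Conclusion

We have determined, for every compact group, how much information augmentation is guaranteed to remove and how many independent samples an augmented dataset is guaranteed to be worth. Both answers depend only on the smallest projective and permutation actions of the group.

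Our lower bounds use a free action, so particular actions with large stabilizers may behave better. Finding the sharp constant for each action is a natural next step. We have not optimized the universal constants, and we do not know whether the logarithm in Theorem 6.1(iii) is needed.

## A Technical Lemmas

We use basic highest weight theory, Schur–Weyl duality [20], and the following four facts. For matrices, $\Vert\cdot\Vert_s$ is the Schatten norm.

**(F1)** For an irreducible representation $\rho$ of dimension $d_\rho$, let $\hat f(\rho)=\int f\rho\,d\lambda$. Then $\widehat{f*g}=\hat f\hat g$ and $\Vert f\Vert_2^2=\sum_\rho d_\rho\Vert\hat f(\rho)\Vert_2^2$. The Hausdorff–Young inequality [16] gives $\sum_\rho d_\rho\Vert\hat f(\rho)\Vert_3^3\le\Vert f\Vert_{3/2}^3$.

**(F2)** On Gaussian space, let $\mathsf W_r(h)$ be the squared $L^2$ norm of the degree-$r$ Hermite component of $h$. Hypercontractivity [17] gives $\mathsf W_r(h)\le(s-1)^{-r}\Vert h\Vert_s^2$ for $1<s\le2$.

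**(F3)** Every compact Lie group has a finite subgroup that meets all its components. We recall the argument of [18]. The normalizer of a maximal torus $T$ meets all components and is an extension of a finite group by $T$. The extension class is killed by the order $k$ of that finite group, so it comes from the finite $k$-torsion subgroup of $T$.

**(F4)** A finite group with an irreducible representation of degree $k\ge2$ has a proper subgroup of index at most $10^{10}k^2$ [19, Corollary 5 of the arXiv version]. This rests on the classification of finite simple groups. We need it only when $\mathcal G$ is disconnected.

For a law $\mu$ with density $f$, define
$$\mathsf J(\mu)=\mathsf J(f)=\log\big(1+\Vert f-1\Vert_{3/2}^2\big),\qquad\mathsf M(\mu)=\max\{\mathsf J(\mu),\mathsf K(\mu)\}.$$
The first lemma passes from entropy to a norm that Fourier analysis can handle.

**Lemma A.1 (Mixture decomposition).** *Every $\mu$ with $\mathsf K(\mu)<\infty$ is a countable mixture $\sum_kw_k\mu_k$ with $\sum_kw_k\mathsf M(\mu_k)\le C\mathsf K(\mu)$.*

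*Proof.* Write $K=\mathsf K(\mu)=\int\phi(f)\,d\lambda$, where $\phi(t)=t\log t-t+1\ge0$. For $k\ge2$, let $B_k=\{e^k<f\le e^{k+1}\}$ and $w_k=\mu(B_k)$. On $B_k$ we have $\phi(f)\ge kf/2$, so $\sum_{k\ge2}kw_k\le2K$.

Call $k$ heavy if $w_k\ge e^{-8k}$, and light otherwise. For heavy $k$, the law $\mu_k=\mu(\cdot\mid B_k)$ has density at most $e^{9k+1}$, so $\mathsf M(\mu_k)\le9k+1$. These components contribute at most $CK$.

Let $B_0$ be the complement of the heavy layers and $w_0=\mu(B_0)$. Then $1-w_0\le\min\{1,K\}\le\sqrt K$. If $w_0=0$ we are done. Otherwise, the last component is $\mu_0=\mu(\cdot\mid B_0)$. Since $f\log f\ge0$ outside $B_0$,
$$w_0\mathsf K(\mu_0)\le K+w_0\log(1/w_0)\le2K.$$

To bound $\mathsf J(\mu_0)$, write
$$f1_{B_0}-1=(f-1)1_{\{f\le e^2\}}-1_{\{f>e^2\}}+\sum_{k\text{ light}}f1_{B_k}.$$
The first two terms have $L^2$ norm at most $C\sqrt K$, because $(t-1)^2\le C\phi(t)$ for $t\le e^2$ and $\phi(t)\ge1$ for $t>e^2$. For light $k$,
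$$\Vert f1_{B_k}\Vert_{3/2}\le e^{(k+1)/3}w_k^{2/3}\le e^{1/3-k}\sqrt{w_k}\le e^{1/3-k}\sqrt K.$$
Thus $\Vert f1_{B_0}-w_0\Vert_{3/2}\le C\sqrt K$, and
$$w_0\mathsf J(\mu_0)\le w_0\log(1+CK/w_0^2).$$
If $w_0\ge1/2$, this is $O(K)$. If $w_0<1/2$, then $K\ge1/2$, and the expression is at most $\log(1+CK)+2w_0\log(1/w_0)=O(K)$. ∎

Write $(a)_r=a(a+1)\cdots(a+r-1)$.

**Lemma A.2 (Gaussian levels).** *If $h$ is a probability density on Gaussian space with $\mathsf J(h)\le a$, then $\mathsf W_r(h)\le41^r(a)_r/r!$ for all $r\ge1$.*

*Proof.* Suppose $a\le r$. Applying (F2) to $h-1$ gives $\mathsf W_r(h)\le2^r(e^a-1)\le(2e)^ra$. The claim follows since $(a)_r/r!\ge a/r\ge2^{-r}a$.

Suppose $a>r$. Then $\Vert h\Vert_{3/2}\le1+\sqrt{e^a-1}\le e^a$. Take $s=1+r/(2a)$. Interpolation with $\Vert h\Vert_1=1$ gives $\Vert h\Vert_s\le e^{3a(1-1/s)}\le e^{3r/2}$. By (F2),
$$\mathsf W_r(h)\le(2e^3a/r)^r\le41^r(a)_r/r!.\qquad∎$$

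A *classical group* is $SO(d)$, $SU(d)$ or $Sp(d)$, acting on $V=\mathbb F^d$ with $\mathbb F=\mathbb R,\mathbb C,\mathbb H$ respectively. We regard $V$ as a real space of dimension $k=\beta d$, where $\beta=\dim_{\mathbb R}\mathbb F$.

The *degree* $|\rho|$ of an irreducible representation is the least $r$ for which it occurs in $(V\otimes_{\mathbb R}\mathbb C)^{\otimes r}$. On a finite product of classical groups, $\rho=\bigotimes_l\rho_l$ has multidegree $(|\rho_l|)_l$ and degree $\sum_l|\rho_l|$.

**Lemma A.3 (Dimension bounds degree).** *Let $\rho$ be an irreducible representation of the universal cover of a classical group, with $d\ge25$ and $d_\rho\le2^{d/10}$. Then $\rho$ factors through the classical group, and $|\rho|\le\log_2d_\rho$.*

*Proof.* Write weights in the standard $h$ coordinates, where $h=\lfloor d/2\rfloor$ for $SO(d)$ and $h=d$ otherwise. Let $\omega$ be the highest weight. For $SU(d)$, normalize it by $\omega_{\lceil d/2\rceil}=0$. Let $t$ be the number of nonzero coordinates of $\omega$.

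For $SO(d)$ and $Sp(d)$, even sign changes produce at least $2^{t-1}$ distinct weights. For $SU(d)$, the numbers $t_\pm$ of positive and negative coordinates are at most $d/2$, so permutations produce at least $\binom d{t_\pm}\ge2^{t_\pm}$ weights. In all cases $t\le d/5<\lfloor h/2\rfloor$. In particular, $\omega$ has a zero coordinate, so all its coordinates are integers.

Suppose a weight has a coordinate $i$ of absolute value at least $2$ and a zero coordinate $j$. The root string for $e_i-e_j$ contains the weight obtained by moving one unit from $i$ to $j$. This move preserves the $\ell_1$ norm and enlarges the support by one. Iterating, we reach a weight whose support has size $s=\min\{\Vert\omega\Vert_1,\lfloor h/2\rfloor\}$. Its permutations give $d_\rho\ge\binom hs\ge2^s$. Hence $s\le d/10$, which forces $\Vert\omega\Vert_1=s\le\log_2d_\rho$.

Finally, $\omega$ is a sum of weights $e_1+\dots+e_j$ with $j\le t$, together with weights $-(e_{d-j+1}+\dots+e_d)$ in the case of $SU(d)$. The lengths $j$ add up to $\Vert\omega\Vert_1$. Each summand is the weight of a highest weight vector in $\Lambda^j(V\otimes\mathbb C)$. The tensor product of these vectors generates a copy of $\rho$ in $(V\otimes\mathbb C)^{\otimes\Vert\omega\Vert_1}$. ∎

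**Lemma A.4 (Levels of a convolution).** *Let $\mathcal L=\prod_l\mathcal L_l$ be a finite product of classical groups with $k_l\ge p$ for all $l$, and let $1\le r\le\min_ld_l/2$. If $f,g$ are densities on $\mathcal L$ with $\mathsf J(f)\le a$ and $\mathsf J(g)\le b$, then*
$$\sum_{|\rho|=r}d_\rho\Vert\hat f(\rho)\hat g(\rho)\Vert_2^2\le\Big(\frac Bp\Big)^r\frac{(a)_r(b)_r}{r!},\qquad B=2(160\cdot41)^2.$$

*Proof.* **Step 1: a Gaussian coupling.** Consider one factor. Let $X$ be standard Gaussian in $M_d(\mathbb F)\subset\mathrm{End}_{\mathbb R}(V)$, for the Hilbert–Schmidt inner product. Its polar decomposition consists of a Haar element of the full unitary group over $\mathbb F$ and an independent positive matrix $T$.

We can therefore write $X=U\Delta T$ with independent factors and $U$ Haar on the classical group. For $\mathbb F=\mathbb R,\mathbb C$, the matrix $\Delta$ multiplies a uniformly random $\mathbb F$-line by a uniform unit scalar and fixes its orthogonal complement. For $\mathbb F=\mathbb H$, take $\Delta=\mathrm{Id}$.

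Let $\Pi_0$ be the projection onto this line, so that $\mathbb E\Pi_0=\mathrm{Id}/d$. Given the line, the mean of $\Delta^{\otimes r}$ is an orthogonal projection that dominates $(\mathrm{Id}-\Pi_0)^{\otimes r}$. The latter dominates the identity minus the sum of the $r$ copies of $\Pi_0$ acting on single tensor factors. Hence
$$\mathbb E\Delta^{\otimes r}\succeq(1-r/d)\,\mathrm{Id}\succeq\tfrac12\mathrm{Id}.$$

Conjugation invariance gives $\mathbb E\log T=\tau\,\mathrm{Id}$ for a scalar $\tau$. Computing $|\det X|$ by Gram–Schmidt and using concavity of the logarithm,
$$2\tau=\frac1d\sum_{j=1}^d\mathbb E\log\frac{\chi^2_{\beta j}}\beta\ge\frac{\log d!}d+\mathbb E\log\chi_1^2\ge\log d-2.28\ge\log\frac d{10}.$$
For every unit tensor $w$, Jensen's inequality now gives
$$\mathbb E\langle w,T^{\otimes r}w\rangle\ge\exp\mathbb E\langle w,\log(T^{\otimes r})w\rangle=e^{r\tau}.$$
The squared least singular value of $\mathbb E(\Delta T)^{\otimes r}=\mathbb E\Delta^{\otimes r}\,\mathbb ET^{\otimes r}$ is thus at least $\frac14(d/10)^r\ge(k/160)^r$.

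**Step 2: comparison with Gaussian levels.** Use this coupling independently in each factor, and put $h(X)=\mathbb E[f(U)\mid X]$. This is a density with $\mathsf J(h)\le a$.

For a multidegree $\mathbf r=(r_l)$ with sum $r$, let $X^{\mathbf r}=\bigotimes_lX_l^{\otimes r_l}$. Let $H_{\mathbf r}(X)$ be the corresponding Hermite tensor, that is, the Wick-ordered version of $X^{\mathbf r}$. Then
$$\mathsf W_r(h)=\sum_{\mathbf r}\frac{\Vert\mathbb E[hH_{\mathbf r}]\Vert_2^2}{\prod_lr_l!}.$$
The remainder $R(X)=X^{\mathbf r}-H_{\mathbf r}(X)$ is a polynomial of degree less than $r$. It satisfies $R(uX)=u^{\mathbf r}R(X)$ for $u\in\mathcal L$, because left multiplication by $u$ is orthogonal.

In the complexification of $\bigotimes_lV_l^{\otimes r_l}$, let $\Pi$ project onto the isotypic components of multidegree exactly $\mathbf r$. Consider the entries of $\Pi R(uX)=\Pi u^{\mathbf r}R(X)$ as functions of $u$. By the right side, they are combinations of matrix coefficients of degree $r$. By the left side, they are combinations of matrix coefficients of smaller degree. Schur orthogonality gives $\Pi R=0$. Therefore
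$$\Pi\,\mathbb E[hH_{\mathbf r}]=\Pi\,\mathbb E[f(U)U^{\mathbf r}]\;\mathbb E[(\Delta T)^{\mathbf r}].$$

Let $m_{\rho_l}$ be the multiplicity of $\rho_l$ in $(V_l\otimes\mathbb C)^{\otimes|\rho_l|}$, and set
$$w_\rho=\prod_l\frac{m_{\rho_l}k_l^{|\rho_l|}}{|\rho_l|!}.$$
Taking Hilbert–Schmidt norms, and using Step 1 and Lemma A.2, we obtain
$$\sum_{|\rho|=r}w_\rho\Vert\hat f(\rho)\Vert_2^2\le160^r\,\mathsf W_r(h)\le(160\cdot41)^r\frac{(a)_r}{r!}.\tag{4}$$

**Step 3: the weights.** Clearly $w_\rho\ge p^r/r!$. By Schur–Weyl duality, $\rho_l$ lies in a Schur module of $\mathbb C^{k_l}$ of degree $r_l=|\rho_l|$. The multiplicity $m'$ of this module in the tensor power is at most $m_{\rho_l}$. By the hook-content formula, its dimension is at most $m'(2k_l)^{r_l}/r_l!$. Thus
$$d_\rho\le2^rw_\rho\le2^r\,r!\,p^{-r}w_\rho^2.$$
The lemma follows by multiplying (4) with the same estimate for $g$. ∎

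**Lemma A.5 (Small representations are classical).** *Let $\kappa\ge250$. Let $\rho_1,\dots,\rho_s$ be nontrivial irreducible representations of $\mathcal G$ of dimension at most $2^{\kappa/20}$. Then the image $\mathcal H$ of $\bigoplus_i\rho_i$ is connected. Its universal cover is that of a product of classical groups with $k_l\ge p$ and $d_l\ge p/2$.*

*Proof.* A nontrivial character $\chi$ would give the nontrivial projective representation $\chi\oplus1$. Since $p>2$, there is no such character. All finite continuous quotients of $\mathcal G$ are therefore perfect.

Suppose that $\mathcal H_i=\rho_i(\mathcal G)$ is disconnected. By (F3), choose a finite subgroup $\Phi$ of least order that meets all components. Its commutator subgroup also meets all components, so $\Phi$ is perfect and nontrivial. Its given representation thus has an irreducible constituent of degree between $2$ and $2^{\kappa/20}$.

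By (F4), $\Phi$ has a proper subgroup $\Phi'$ of index at most $10^{10}2^{\kappa/10}<e^\kappa\le q$. By minimality of $\Phi$, the product of $\Phi'$ with the identity component is a proper open subgroup of $\mathcal H_i$. Its index is less than $q$, a contradiction. So each $\mathcal H_i$ is connected.

Let $Q$ be the component group of $\mathcal H$. Each $\ker\rho_i$ maps onto $Q$, because the cokernel is a finite quotient of $\mathcal H_i$. If two normal subgroups map onto the perfect group $Q$, then so does their commutator, and hence their intersection. Thus $\bigcap_i\ker\rho_i$ maps onto $Q$, and $Q$ is trivial.

The connected group $\mathcal H$ has no nontrivial character, so it is semisimple. The adjoint form of each simple factor is a quotient of $\mathcal G$. Exceptional factors are excluded, since their adjoint representations have dimension at most $248<p$. The natural representations give $p\le d$ for factors of type $SO(d)$ or $SU(d)$, and $p\le2d$ for type $Sp(d)$. ∎

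The next lemma supplies the lower bounds. Its second part uses (3), which follows from Theorem 5.1(i). The proof of Theorem 5.1(i) does not use this lemma.

**Lemma A.6 (Extremal pairs).** *Let $a,b\ge1$ satisfy $ab\ge p$ or $\max\{a,b\}\ge\log q$.*

*(i) There are laws $\mu,\nu$ with densities at most $e^{C_0a}$ and $e^{C_0b}$ such that $\mathrm{TV}(\mu*\nu,\lambda)\ge1/8$. Here $C_0$ is universal.*

*(ii) If $1\le s\le c\kappa$, there are laws $\mu,\nu$ and a Borel set $F$ with*
$$\mathsf K(\mu)\le Csa,\qquad\mathsf K(\nu)\le Csb,\qquad(\mu*\nu)(F)\ge1/2,\qquad\lambda(F)\le e^{-s}.$$

*Proof.* **Subgroups.** Suppose $a\ge\log q$, and let $H$ be an open subgroup of index $q$. If $F$ is a union of cosets $Hy$, then $\lambda_H*\lambda_F=\lambda_F$. Take $\lfloor q/2\rfloor$ cosets for (i), and $\lfloor qe^{-s}\rfloor\ge1$ cosets for (ii). The case $b\ge\log q$ is symmetric.

In the remaining case, decrease $a,b$ so that $ab=p$ and $a,b\ge1$.

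**Characters.** Suppose $\mathcal G$ has a nontrivial character $\chi$. Then $\kappa\le2$, so (ii) is vacuous for small $c$. By the pigeonhole principle and translation, $A=\{|\arg\chi|\le\pi/8\}$ has measure at least $1/16$. The law $\lambda_A*\lambda_A$ is supported on $\{|\arg\chi|\le\pi/4\}$. This set has measure less than $0.6$, because $\int\mathrm{Re}\,\chi\,d\lambda=0$. This proves (i).

**Projective representations.** Suppose there is no nontrivial character. Let $\pi:\mathcal G\to U(p)$ be a Borel lift of a minimal nontrivial projective representation. It is irreducible. Otherwise it would be scalar on two complementary invariant subspaces, and the ratio of the two scalars would be a nontrivial character.

Fix a unit vector $v$. Schur's lemma and Markov's inequality give
$$\theta:=\lambda\{g:|\langle\pi(g)v,v\rangle|\ge0.9\}\le1/(0.81p)\le0.62.$$
Take independent $x,y\sim\lambda$ and standard complex Gaussian vectors $N_1,N_2$. For a parameter $\tau\ge1$, set
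$$\xi=\tau\sqrt b\,\pi(y)v+N_1,\qquad\zeta=\sqrt{a/p}\,\pi(x)\xi+N_2.$$
The joint density factors into a function of $(y,\xi)$ and a function of $(x,\xi,\zeta)$. Hence $x$ and $y$ are independent given $(\xi,\zeta)$. Let $\mu,\nu$ be their conditional laws. Comparison with a centered Gaussian gives
$$\mathbb E\mathsf K(\nu)=I(y;\xi)\le\tau^2b,\qquad\mathbb E\mathsf K(\mu)=I(x;\zeta\mid\xi)\le\frac ap\,\mathbb E\Vert\xi\Vert^2=\tau^2+a.$$

Given $x,y$, the vector $\zeta$ is Gaussian with mean $\tau\pi(x)\pi(y)v$ and covariance at most $2\,\mathrm{Id}$. Its noise in a fixed unit direction exceeds $\tau/20$ in modulus with probability at most $\delta=e^{-\tau^2/800}$. The random set $F=\{g:|\langle\zeta,\pi(g)v\rangle|\ge0.95\tau\}$ therefore satisfies
$$\mathbb E(\mu*\nu)(F)\ge1-\delta,\qquad\mathbb E\lambda(F)\le\theta+\delta.$$

For (i), choose $\tau$ so that $\delta=0.02$. Then $\mathbb E\,\mathrm{TV}(\mu*\nu,\lambda)\ge1/3$, so this distance is at least $1/6$ with probability at least $1/6$. By Markov's inequality, one such realization also has $\mathsf K(\mu)\le Ca$ and $\mathsf K(\nu)\le Cb$.

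If $\mu$ has density $f$, then $\mu(f>e^u)\le(\mathsf K(\mu)+1)/u$. Condition $\mu$ on $\{f\le e^u\}$ with $u=100(\mathsf K(\mu)+1)$, and do the same for $\nu$. This gives the density bounds and changes the convolution by at most $0.02$ in total variation.

For (ii), apply (3) to the uniform law on the set defining $\theta$ and to conjugation by $\pi$ on traceless matrices. Testing on $vv^*-\mathrm{Id}/p$ gives
$$(0.81-1/p)^2\le C\log(1/\theta)/\kappa.$$
Thus $\theta\le e^{-s}/10$ if $c$ is small enough. Choose $\tau^2\le Cs$ so that $\delta=e^{-s}/10$. By Markov's inequality, each of the four required properties fails with probability at most $1/5$. ∎

**Lemma A.7 (Decoupling a grid).** *Let $\Psi$ be concave and nondecreasing in each variable, with $\mathrm{TV}(\mu\circ P,\bar P)\le\Psi(\mathsf K(\mu),\mathsf K(P))$ whenever the arguments are finite. For an arbitrary joint law of $(S,E,W)$, suppose that*
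$$a=\tfrac1n\mathbb ED_{\mathrm{KL}}(P_{E|S,W}\Vert\lambda^n)\quad\text{and}\quad b=\tfrac1m\mathbb ED_{\mathrm{KL}}(P_{S|E,W}\Vert\bar{\mathcal D}^m)$$
*are finite. Then*
$$|\mathbb E\Gamma(W)|\le\sqrt{\frac{I(S;E\mid W)}{2mn}}+\Psi(a,b).$$

*Proof.* Let $\mathcal F_{ij}=(W,Z_{<i},G_{<j})$. Let $\mu_{ij}$ and $P_{ij}$ be the conditional laws of $G_j$ and $Z_i$ given $\mathcal F_{ij}$. Replace the conditional law of $(G_j,Z_i)$ by $\mu_{ij}\otimes P_{ij}$, bounding the error by Pinsker's inequality. The $(i,j)$ summand of $\Gamma(W)$ then has expectation at most
$$\sqrt{I(Z_i;G_j\mid\mathcal F_{ij})/2}+\mathbb E\,\Psi(\mathsf K(\mu_{ij}),\mathsf K(P_{ij}))$$
in absolute value.

Two applications of the chain rule give $\sum_{i,j}I(Z_i;G_j\mid\mathcal F_{ij})=I(S;E\mid W)$. For each $i$, convexity and the chain rule give
$$\sum_j\mathbb E\mathsf K(\mu_{ij})\le\sum_j\mathbb ED_{\mathrm{KL}}(P_{G_j|S,W,G_{<j}}\Vert\lambda)=na.$$
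Since $\mathsf K(P_{ij})\le D_{\mathrm{KL}}(P_{ij}\Vert\bar{\mathcal D})$, the same argument gives $\sum_i\mathbb E\mathsf K(P_{ij})\le mb$ for each $j$. Average over $(i,j)$ and apply Jensen's inequality. ∎

## B Proofs

### B.1 Proof of Theorem 5.1

**Step 1: the Fourier estimate.** Let $\epsilon=1/(4B)$ and $c_1=\epsilon/20$, with $B$ as in Lemma A.4. We claim that if $\mathsf J(\mu)\le a\le c_1\kappa$ and $\mathsf J(\nu)\le b\le c_1\kappa$, then
$$\mathsf K(\mu*\nu)\le Cab\Big(\frac1p+\frac1{\kappa^2}\Big).\tag{5}$$
Let $f,g$ be the densities. By Young's inequality, $f*g\in L^2$. Jensen's inequality and (F1) give
$$\mathsf K(\mu*\nu)\le\log\Vert f*g\Vert_2^2=\log\sum_\rho d_\rho\Vert\hat f(\rho)\hat g(\rho)\Vert_2^2.$$

We first treat large representations. For nontrivial $\rho$, applying (F1) to $f-1$ gives $\Vert\hat f(\rho)\Vert_{\mathrm{op}}\le d_\rho^{-1/3}\Vert f-1\Vert_{3/2}$. Hence, for any $D\ge1$,
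$$\sum_{\rho\ne1,\ d_\rho\ge D}d_\rho\Vert\hat f(\rho)\Vert_4^4\le D^{-1/3}\Vert f-1\Vert_{3/2}^4.$$
The inequality $\Vert\hat f\hat g\Vert_2\le\Vert\hat f\Vert_4\Vert\hat g\Vert_4$ and Cauchy–Schwarz yield
$$\sum_{\rho\ne1,\ d_\rho\ge D}d_\rho\Vert\hat f(\rho)\hat g(\rho)\Vert_2^2\le D^{-1/3}(e^a-1)(e^b-1)\le ab\,e^{a+b}D^{-1/3}.\tag{6}$$
If $\kappa<250$, taking $D=1$ proves (5). Otherwise, take $D=2^{\epsilon\kappa}$. The right side of (6) is then at most $ab\,e^{-c_1\kappa}$.

Now consider any finite family of nontrivial irreducible representations of dimension less than $D$. Lemma A.5 gives their joint image $\mathcal H$ and a product $\mathcal L$ of classical groups with the same universal cover. We have $d_l\ge\kappa/2$, so $D\le2^{d_l/10}$. Lemma A.3, applied to each tensor factor, shows that these representations factor through $\mathcal L$ and have degree at most $\epsilon\kappa\le\min_ld_l/2$.

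Push $f$ and $g$ forward to $\mathcal H$, lift them to the finite universal cover, and push them forward to $\mathcal L$. These operations do not increase $\mathsf J$, and they preserve the Fourier coefficients of the chosen family. Put $x=Bab/p$. By Lemma A.4, the family and the trivial representation together contribute at most
$$\sum_{0\le r\le\epsilon\kappa}\ \prod_{j=0}^{r-1}\frac{B(a+j)(b+j)}{p(j+1)}\le\sum_{r\ge0}\prod_{j=0}^{r-1}\frac{x+j/2}{j+1}=\sum_{r\ge0}\frac{(2x)_r}{r!}2^{-r}=4^x.$$
The inequality uses $(a+j)(b+j)=ab+j(a+b+j)$ and $B(a+b+j)/p\le1/2$.

This bound is uniform over finite families, so it holds for all representations of dimension less than $D$ together. Adding (6),
$$\mathsf K(\mu*\nu)\le\log\big(4^x+ab\,e^{-c_1\kappa}\big)\le x\log4+ab\,e^{-c_1\kappa}.$$
This proves (5).

**Step 2: arbitrary laws on the group.** We may assume that $\mathsf K(\mu)$ and $\mathsf K(\nu)$ are finite. Decompose both laws by Lemma A.1. For a pair of components $\mu',\nu'$, put $a=\mathsf M(\mu')$ and $b=\mathsf M(\nu')$.

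If $\max\{a,b\}>c_1\kappa$, then (1) gives
$$\mathsf K(\mu'*\nu')\le\min\{a,b\}\le ab/(c_1\kappa).$$
Otherwise, (5) gives $\mathsf K(\mu'*\nu')\le Cab/\kappa$, because $p\ge\kappa\ge\log2$. Averaging over pairs and using convexity of $\mathsf K$ proves
$$\mathsf K(\mu*\nu)\le C\,\mathsf K(\mu)\mathsf K(\nu)/\kappa.$$

For later use, define the concave function
$$\Psi(a,b)=C\sqrt{ab/p}+C(a+b)/\kappa.\tag{7}$$
Each pair of components satisfies $\mathrm{TV}(\mu'*\nu',\lambda)\le\Psi(a,b)$. In the first case above, this follows from $\mathrm{TV}\le1$. In the second, it follows from (5) and Pinsker's inequality. Averaging and enlarging $C$ gives
$$\mathrm{TV}(\mu*\nu,\lambda)\le\Psi(\mathsf K(\mu),\mathsf K(\nu)).$$

**Step 3: arbitrary actions.** Assume $\mathsf K(P)<\infty$ and let $f=dP/d\bar P$. The law $\mu\circ P$ has symmetrization $\bar P$, and its density with respect to $\bar P$ is $z\mapsto\int f(h^{-1}z)\,d\mu(h)$. Taking $\mu=\lambda$ shows that
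$$d\nu_z(g)=f(gz)\,d\lambda(g)$$
is a probability measure for $\bar P$-almost every $z$. Since $gz\sim\bar P$ when $(g,z)\sim\lambda\otimes\bar P$,
$$\mathsf K(P)=\int\mathsf K(\nu_z)\,d\bar P(z),\qquad\mathsf K(\mu\circ P)=\int\mathsf K(\mu*\nu_z)\,d\bar P(z).$$
Part (i) now follows from Step 2. The same identity for total variation, together with concavity of $\Psi$, gives
$$\mathrm{TV}(\mu\circ P,\bar P)\le\Psi(\mathsf K(\mu),\mathsf K(P)).\tag{8}$$

**Step 4: optimality.** Suppose $\kappa=\log q$, and let $H$ be an open subgroup of index $q$. Take $\nu=\lambda_H$ and $\mu=(1-u)\lambda+u\lambda_H$. Then $\mu*\nu=\mu$ and $\mathsf K(\nu)=\kappa$. By continuity, some $u\in[0,1]$ gives $\mathsf K(\mu)=\min\{t,\kappa\}$, as required.

Suppose $\kappa=p$ and $t\ge C_0$. Apply Lemma A.6(i) with $a=\min\{p,t/C_0\}$ and $b=p/a$. Then $\mathsf K(\mu)\le t$ and $\mathsf K(\nu)\le C_0p/a$, while Pinsker's inequality gives $\mathsf K(\mu*\nu)\ge1/32$.

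Finally, suppose $\kappa=p$ and $t<C_0$. Apply the lemma with $a=1$ and $b=p$, and put $\mu'=(1-u)\lambda+u\mu$ with $u^2=te^{-C_0}$. Then
$$\mathsf K(\mu')\le\chi^2(\mu'\Vert\lambda)\le t,\qquad\mathsf K(\nu)\le C_0p,\qquad\mathsf K(\mu'*\nu)\ge u^2/32.$$
In the last two cases, $\mathsf K(\nu)>0$ by (1). This proves part (ii). ∎

### B.2 Proof of Corollary 5.1

Put $Z'=G_1Z$. By invariance, $Z'$ has the same law as $Z$ and is independent of $G_1$.

For (i), the pair $(Z',W)$ is independent of $G_1$. Hence $P_{Z|W}=\check\mu\circ P_{Z'|W}$, where $\check\mu$ is the law of $G_1^{-1}$. Since $\mathsf K(\check\mu)=\mathsf K(\mu)$, the claim follows from Theorem 5.1(i) and (2).

For (ii), let $R=(G_jG_1^{-1})_{j\ge2}$, so that the views are a function of $(Z',R)$. The map $(G_1,\dots,G_n)\mapsto(G_1,R)$ preserves $\lambda^n$. The chain rule thus gives $\mathbb E\mathsf K(P_{G_1|R})\le n\mathsf K(\mu)$. Since $R$ is independent of $(U,O)$,
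$$I(U;Z',R\mid O)=I(U;Z'\mid R,O)\le I(U,R;Z'\mid O)=\mathbb E\,\mathsf K(P_{G_1|R}\circ P_{Z|U}).$$
Apply Theorem 5.1(i), factor the expectation using the independence of $R$ and $U$, and use (2). ∎

### B.3 Proof of Theorem 6.1

**Part (i).** We may assume that $\varepsilon\le1$ and that $t=-\log\Pr(\Gamma(w)\ge\varepsilon)$ is finite. Condition $(S,E)$ on this event. The resulting law has divergence $t$ from $\mathcal D^m\otimes\lambda^n$. By the chain rule, the quantities $na$, $mb$ and $I(S;E)$ in Lemma A.7, with $W=w$, are each at most $t$. Using (7) and (8),
$$\varepsilon\le\sqrt{\frac t{2mn}}+\frac{Ct}{\sqrt{mnp}}+\frac{Ct}{\kappa\min(m,n)}.$$
Therefore
$$t\ge c\varepsilon^2\min\{mn,\ \sqrt{mnp},\ \kappa\min(m,n)\}.$$

Under the original law, given $E$, the variable $\Gamma(w)$ is an average of $m$ independent centered variables in $[-1,1]$. Given $S$, it is an average of $n$ such variables. Hoeffding's inequality gives $t\ge\varepsilon^2\max(m,n)/2$.

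If $\kappa=\log q$, these two estimates give $t\ge c\varepsilon^2N$. If $\kappa=p$, the same conclusion follows from
$$\sqrt{mnp}\le\max(m,n)+p\min(m,n).$$
The lower tail is identical. Thus the centered variable $\Gamma(w)$ is $C/\sqrt N$-sub-Gaussian, and Lemma 3.1 gives the bound for learners.

**Part (ii).** Here $\mathcal D=\lambda$. For the loss $1-1_F$,
$$\Gamma=\frac1{mn}\sum_{i,j}1_F(G_jZ_i)-\lambda(F).$$

Suppose first that $mn$ attains the minimum in the definition of $N$. Choose $F$ with $1/3\le\lambda(F)\le1/2$. By Jensen's inequality, the probability that all $G_jZ_i$ lie in $F$ is
$$\mathbb E_E\Big[\Big(\mathbb E_Z\prod_j1_F(G_jZ)\Big)^m\Big]\ge\lambda(F)^{mn}\ge3^{-mn}.$$
On this event, $\Gamma\ge1/2$.

Otherwise, there are $a,b$ as in Lemma A.6 with $na+mb\le2N$:

- If $\sqrt{mnp}$ attains the minimum, take $a=1+\sqrt{pm/n}$ and $b=1+\sqrt{pn/m}$.
- If $\min(m,n)\log q$ does, take $(a,b)=(1+\log q,1)$ when $n\le m$, and the reverse when $n>m$.

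Take $\mu,\nu$ from Lemma A.6(i), and choose $F$ with $(\mu*\nu)(F)-\lambda(F)\ge1/8$. When $S\sim\nu^m$ and $E\sim\mu^n$ independently, $\Gamma$ has mean at least $1/8$. Since $\Gamma\le1$, it is at least $1/16$ with probability at least $1/16$. Changing back to Haar measure,
$$\Pr(\Gamma\ge1/16)\ge\tfrac1{16}e^{-C_0(na+mb)}\ge e^{-CN}.$$

**Part (iii).** Put $s=\log(4mn)$. On $\mathcal Z=\mathcal G$ we have $L_{\lambda\circ S}=L_{\mathcal D}$, so $\mathrm{gen}=\mathbb E\Gamma(W)$.

Suppose that $mn$ attains the minimum. The group is infinite or has at least $q\ge e^s$ elements, so it contains a set $F$ with $e^{-s}/2\le\lambda(F)\le e^{-s}$. The learner draws independent $x_{ij}\sim\lambda_F$ and outputs the elements $W_{ij}=G_jZ_ix_{ij}^{-1}$. The loss is zero on $\bigcup_{i,j}W_{ij}F$ and one elsewhere. The training loss is zero and the true risk is at least $3/4$. Comparing $P_{W|S,E}$ with product Haar measure gives $I(S,E;W)\le mn(s+1)$.

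Otherwise, take $a,b$ as in part (ii), and take $\mu,\nu,F$ from Lemma A.6(ii). The learner draws independent $x_j\sim\mu$ and $y_i\sim\nu$, and outputs the elements
$$u_j=G_jx_j^{-1},\qquad v_i=y_i^{-1}Z_i.$$
The loss is zero on $\bigcup_{i,j}u_jFv_i$ and one elsewhere, so the true risk is at least $3/4$. Since $G_jZ_i=u_j(x_jy_i)v_i$, the expected training loss is at most $1/2$. Comparison with product Haar measure gives
$$I(S,E;W)\le n\mathsf K(\mu)+m\mathsf K(\nu)\le CsN.\qquad∎$$

### B.4 Proof of Corollary 6.1

We may assume that the right side is finite. Write
$$\mathrm{gen}=\mathbb E[L_{\mathcal D}(W)-L_{\bar{\mathcal D}}(W)]+\mathbb E[L_{\bar{\mathcal D}}(W)-L_{\lambda\circ S}(W)]+\mathbb E\Gamma(W).$$
Pinsker's inequality bounds the first term by $\sqrt{\mathsf K(\mathcal D)/2}$ in absolute value.

For fixed $w$, the quantity $L_{\lambda\circ S}(w)$ averages $m$ independent $[0,1]$-valued functions of the orbits and has mean $L_{\bar{\mathcal D}}(w)$. Lemma 3.1 bounds the second term by $\sqrt{I(O_S;W)/(2m)}$.

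The third term is zero if $\mathsf K(\mathcal D)=I=0$. Otherwise $\mathsf K(\mathcal D_{\mathcal G})$ is finite. By Theorem 5.1(i) and Pinsker's inequality, we may apply Lemma A.7 with $\Psi(a,b)=\sqrt{Cab/\kappa}$. Since $S$ and $E$ are independent,
$$a=\mathsf K(\mathcal D_{\mathcal G})+\frac{I(E;W\mid S)}n,\qquad b=\mathsf K(\mathcal D)+\frac{I(S;W\mid E)}m,$$
and $I(S;E\mid W)=I(S;W\mid E)-I(S;W)$. Each of these three conditional mutual informations is at most $I$. Adding the three bounds proves the corollary. ∎
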